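# The Exact Limits of Inherent Robustness in Correlation Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a single correlation clustering, chosen without knowing the number of outliers, can compete with the optimal cost $\mathsf{Opt}_m$ of Robust-Correlation-Clustering with $m$ outliers. Call a clustering *$(a,b)$-robust* if, for every $m$, deleting at most $\lceil bm\rceil$ suitable points brings its cost down to at most $a\cdot\mathsf{Opt}_m$. Devvrit, Krishnaswamy and Rajaraman showed that, on complete graphs, an optimal clustering needs only $O(m)$ deletions when $\mathsf{Opt}_m=0$. They conjectured that a similar statement holds in general.

We show that on complete graphs the threshold for matching $\mathsf{Opt}_m$ is exactly $b=4$. For every $\delta\in(0,1]$ we construct an instance on which *no clustering* is $(1+\delta^2/700,\,4-\delta)$-robust. Conversely, every optimal clustering is $(1+\delta^2/8,\,4-\delta)$-robust for all $\delta\in[0,1]$.

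For local optima of cluster-swap local search on complete graphs, we determine the whole worst-case trade-off. The cost factor is unbounded for $b<2$, equals $(b+1)^2/(4(b-1))$ for $2\le b\le 3$, and equals $2$ for $b\ge3$. Finally, we refute the structural reading of the conjecture: with just one outlier, the robust and non-robust optima can agree on an arbitrarily small fraction of the points. All these results are combinatorial and use no complexity assumptions.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

**Keywords and phrases** Correlation Clustering, Outliers, Lower Bounds, Local Search

## 1 Introduction

A few corrupted items can ruin a clustering of an otherwise clean dataset. The usual remedy is to let the algorithm discard some of the points. This requires a bound on the number of corrupted points, which is rarely available. One would prefer to cluster once and decide later how much to discard. We determine the price of doing so in correlation clustering, the model of Bansal et al. [4] in which the input only says which pairs of items are similar.

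▶ **Problem 1** (Robust-Correlation-Clustering [7]). *The input is a graph on a set $V$ of $n$ points, with each edge labeled $+$ or $-$, and an integer $m\ge0$. A clustering* mis-classifies *the $+$ edges that it separates and the $-$ edges that it keeps together, and its* cost *is the number of such edges. The goal is to delete at most $m$ points and cluster the rest at minimum cost. We denote this minimum by $\mathsf{Opt}_m$.*

The case $m=0$ is Correlation-Clustering, and an *optimal* clustering means one of cost $\mathsf{Opt}_0$. An instance is *complete* if every pair is labeled. For a clustering $\mathcal C$ of $V$, let $\mathcal C\setminus Z$ be its restriction to $V\setminus Z$, and put
$$\mathsf{cost}_r(\mathcal C)=\min_{|Z|\le r}\mathsf{cost}(\mathcal C\setminus Z).$$

▶ **Definition 2.** *A clustering $\mathcal C$ of $V$ is* $(a,b)$-robust *if $\mathsf{cost}_{\lceil bm\rceil}(\mathcal C)\le a\cdot \mathsf{Opt}_m$ for every integer $m\ge0$.*

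Devvrit, Krishnaswamy and Rajaraman [7, Theorem 4] found that the objective has some robustness built in. If a complete instance has $\mathsf{Opt}_m=0$, then every optimal clustering has cost zero after $O(m)$ deletions, and so coincides with the robust optimum outside $O(m)$ points. They conjectured informally that something similar holds when $\mathsf{Opt}_m>0$. This can be read as a claim about *cost* or as a claim about *structure*. We settle both readings and find how far the constants can be improved.

### 1.1 Our Results

Our first result is a lower bound against all clusterings, however they are computed.

▶ **Theorem 3.**

(a) *For every $\delta\in(0,1]$ there is a complete instance on which no clustering is $(1+\delta^2/700,\,4-\delta)$-robust.*

(b) *For every $m\ge1$ there is a complete instance with an optimal clustering $\mathcal P$ such that $\mathsf{cost}_{4m-1}(\mathcal P)>\mathsf{Opt}_m$.*

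Both the threshold $4$ and the quadratic dependence on $\delta$ are best possible.

▶ **Theorem 4.** *Let $\mathcal P$ be any clustering of a complete instance, and let $\eta=\mathsf{cost}(\mathcal P)-\mathsf{Opt}_0$. For all $m\ge0$ and $\delta\in[0,1]$,*
$$\mathsf{cost}_{\lceil(4-\delta)m\rceil}(\mathcal P)\le(1+\delta^2/8)\,(\mathsf{Opt}_m+\eta).$$
*In particular, every optimal clustering is $(1,4)$-robust.*

This proves the cost reading of the conjecture with no loss in cost. It also limits the phenomenon of [7, Theorem 5], where a constant-factor approximation fails to be robust: after $4m$ deletions, a clustering exceeds $\mathsf{Opt}_m$ by at most its original additive error.

Robustness does not need global optimality. For $Z\subseteq V$, let $\mathcal P+Z$ be obtained by removing the points of $Z$ from their clusters and making $Z$ a new cluster. Following Cohen-Addad et al. [5], we call $\mathcal P$ *locally optimal* if $\mathsf{cost}(\mathcal P+Z)\ge\mathsf{cost}(\mathcal P)$ for all $Z$. For this class we obtain the exact trade-off.

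▶ **Theorem 5.** *Let $a,b\ge1$. All locally optimal clusterings of all complete instances are $(a,b)$-robust if and only if*
$$2\le b\le3\ \text{ and }\ a\ge\frac{(b+1)^2}{4(b-1)},\qquad\text{or}\qquad b\ge3\ \text{ and }\ a\ge2 .$$

Thus the $O(m)$ in [7, Theorem 4] can be replaced by $2m$, and $2m$ deletions always give cost at most $\frac94\mathsf{Opt}_m$. The barrier at $b=2$ remains for optimal clusterings.

▶ **Theorem 6.** *For every $m\ge1$ there is a complete instance with $\mathsf{Opt}_m=0$ and an optimal clustering $\mathcal P$ such that $\mathsf{cost}_{2m-1}(\mathcal P)>0$. Moreover, for every $a<2$, some optimal clustering of a complete instance is not $(a,2)$-robust.*

In contrast to the cost reading, the structural reading of the conjecture is false.

▶ **Theorem 7.** *For every $\varepsilon>0$ there are arbitrarily large complete instances with the following property. If an optimal clustering and an optimal solution with $m=1$ induce the same partition on a set $W$ of undeleted points, then $|W|\le\varepsilon n$.*

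Lastly, our positive results need the instance to be complete.

▶ **Theorem 8.** *For all integers $a,b\ge1$ there is an instance on a general graph with $O(ab)$ points on which no clustering is $(a,b)$-robust.*

We do not determine the whole trade-off for optimal clusterings. For example, their worst-case cost factor at $b=2$ lies between $2$ and $9/4$, and it would be interesting to find it. Our upper bounds assert that suitable deletions exist; we do not claim polynomial-time algorithms with these guarantees.

### 1.2 Related Work

Approximation algorithms for Correlation-Clustering on complete graphs range from the first constant factor [4] and the pivot algorithm [2] to recent roundings of the cluster LP (see, e.g., [8]). Cohen-Addad et al. [5] showed that locally optimal clusterings are $2$-approximate. This is the case $m=0$ of the upper bound in Theorem 5.

The closest work to ours is [7], which also gives an efficient $(6,6)$ bi-criteria algorithm when $m$ is known. Finding the least $m$ with $\mathsf{Opt}_m=0$ is the cluster vertex deletion problem, for which Aprile et al. [3] give a $2$-approximation. Lattanzi et al. [10] study robustness in an online model. Davies et al. [6] also seek one clustering that serves many objectives, in their case all $\ell_p$-norms of the disagreements.

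Our exchange arguments build on those in [7, Section 2.1] and [5], and the grid in Section 4 is inspired by [7, Section 2.2]. We also use three standard tools: packings of bad triangles [4], the principle that twins can be kept together [9], and pipage rounding [1].

### 1.3 Paper Outline

Section 2 contains the lower bounds on the trade-off, and Section 3 the upper bounds. Section 4 refutes the structural reading of the conjecture. Appendix A treats general graphs.

## 2 Robustness on Complete Graphs: Lower Bounds

We describe a complete instance by its $+$ edges; all other pairs are labeled $-$. A *bad triangle* has two $+$ edges and one $-$ edge, so every clustering mis-classifies at least one of its pairs.

To *attach a tail* to a point $v$, we add two new points $w,w'$ and the $+$ edges $vw$ and $ww'$. The set $\{v,w,w'\}$ is a bad triangle. Making $\{w,w'\}$ a cluster mis-classifies exactly one pair involving the new points. Tails give the intended outliers errors of their own, so that they use up part of the deletion budget.

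### 2.1 The Main Construction

Fix $t\in\{2,3\}$ and positive integers $m,h,g$ with $h\le g\le h+m$. The *core* of the instance $\mathcal I_t$ consists of disjoint *blocks*:

- a set $X$ of size $m$;
- sets $K_1,\dots,K_t$ of size $h$;
- sets $S_1,\dots,S_t$ of size $g$.

The set $X\cup K_1\cup\dots\cup K_t$ is a $+$ clique, and so is each $K_j\cup S_j$. We attach $g$ tails to each point of $X$.

Let $\mathcal P$ have the clusters $X\cup K_1\cup\dots\cup K_t$, the sets $S_j$, and the tails. Alternatively, one can delete $X$ and use the sets $K_j\cup S_j$ and the tails as clusters. Hence
$$\mathsf{cost}(\mathcal P)=(th+m)g,\qquad \mathsf{Opt}_m\le\binom t2h^2. \tag{1}$$

For a clustering $\mathcal C$, let $p_j$ be the fraction of the pairs in $K_j\times S_j$ that $\mathcal C$ keeps together.

▶ **Lemma 9.** *Every clustering $\mathcal C$ of $\mathcal I_t$ satisfies $\mathsf{cost}_r(\mathcal C)\ge(th+m-r)g-hg\sum_jp_j$.*

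**Proof.** Take the separated pairs in the sets $K_j\times S_j$, together with one mis-classified pair from the bad triangle of each tail. These are $(th+m)g-hg\sum_j p_j$ mis-classified pairs, and each point lies in at most $g$ of them. ◀

▶ **Lemma 10.** *In $\mathcal I_3$, every clustering $\mathcal C$ satisfies*
$$\mathsf{cost}(\mathcal C)-\mathsf{cost}(\mathcal P)\ \ge\ \sum_{j}\Big(h(h+m-g)\,p_j+h^2p_j(1-p_j)\Big), \tag{2}$$
*so $\mathcal P$ is optimal. In $\mathcal I_2$, the clustering $\mathcal P$ is locally optimal.*

**Proof.** Pairs involving tail points cost at least $mg$ in any clustering, and exactly $mg$ in $\mathcal P$. It therefore suffices to consider the core.

Choose a uniformly random representative from each block, independently. Let $\mathcal C'$ keep every block whole, and put two blocks together exactly when $\mathcal C$ puts their representatives together. All pairs between two given blocks have the same label. So $\mathbb E[\mathsf{cost}(\mathcal C')]$ equals the cost of $\mathcal C$ on pairs between distinct blocks.

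Let $J$ be the set of indices $j$ for which $\mathcal C'$ puts $K_j$ and $S_j$ together. Then $\mathcal C'$ pays the following amounts, on disjoint sets of pairs.

- For each $j\notin J$, it pays $hg$ on $K_j\times S_j$.
- For each $j\in J$, it pays at least $hm$, because it mis-classifies $K_j\times X$ or $S_j\times X$.
- For each two-element set $\{j,l\}$ that meets $J$, say with $j\in J$, it pays at least $h^2$, because it mis-classifies $K_j\times K_l$ or $S_j\times K_l$.

At least $|J|$ two-element sets meet $J$, unless $t=|J|=2$. Outside that case,
$$\mathsf{cost}(\mathcal C')\ge thg+|J|\,h(h+m-g). \tag{3}$$

Let $t=3$. Since $\mathbb E|J|=\sum_jp_j$, inequality (3) gives the first term of (2). For the second term, sample $u,u'\in K_j$ and $v,v'\in S_j$ uniformly and independently. With probability $2p_j(1-p_j)$, exactly one of the pairs $uv$ and $u'v'$ is together in $\mathcal C$. In that event $\mathcal C$ separates $u$ from $u'$, or $v$ from $v'$. Hence the number of separated pairs inside $K_j$ or inside $S_j$ is
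$$\tfrac{h^2}2\Pr[u,u'\text{ separated}]+\tfrac{g^2}2\Pr[v,v'\text{ separated}]\ \ge\ h^2p_j(1-p_j).$$
All these pairs are mis-classified, which proves (2).

Now let $t=2$ and $\mathcal C=\mathcal P+Z$. If $|J|\le1$, then (3) gives $\mathsf{cost}(\mathcal C')\ge2hg$. If $|J|=2$, the representatives of $K_1,S_1,K_2,S_2$ all lie in $Z$. Then $\mathcal C'$ mis-classifies $S_1\times K_2$ and $S_2\times K_1$, and again pays at least $2hg$. This is the cost of $\mathcal P$ on the core. ◀

### 2.2 Analysis

**Proof of Theorem 3.** For part (b), take $\mathcal I_3$ with $h=3m^2$ and $g=h+m$. The clustering $\mathcal P$ is optimal by Lemma 10. By Lemma 9 and (1),
$$\mathsf{cost}_{4m-1}(\mathcal P)\ge(3h-3m+1)(h+m)=3h^2+m>\mathsf{Opt}_m .$$

For part (a), put $\zeta=\delta/6$ and $\gamma=\delta^2/84$. Take $\mathcal I_3$ with $h$ large, $g=\lceil(1+\zeta)h\rceil$ and $m=g-h+\lceil\gamma h\rceil$. Then $h+m-g\ge\gamma h$, and $\mathsf{Opt}_0=(3h+m)g\le4h^2$.

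Suppose that $\mathcal C$ is $(1+\delta^2/700,\,4-\delta)$-robust. Its guarantee for budget $0$ gives
$$\eta:=\mathsf{cost}(\mathcal C)-\mathsf{Opt}_0\le\delta^2h^2/175<\gamma h^2/2 .$$
The first term of (2) now forces $p_j<1/2$ for every $j$. The second term then gives $\sum_jp_j\le2\eta/h^2$. Since $g/h\le7/6+o(1)$ as $h\to\infty$,
$$hg\sum_jp_j\le\big(\delta^2/75+o(1)\big)h^2 .$$
For $r=\lceil(4-\delta)m\rceil$, the quantity $(3h+m-r)g/h^2$ tends to
$$\big(3-(3-\delta)(\zeta+\gamma)\big)(1+\zeta)\ \ge\ 3+\delta\zeta-3\zeta^2-\tfrac72\gamma\ =\ 3+\delta^2/24 .$$
Lemma 9 therefore gives $\mathsf{cost}_r(\mathcal C)\ge(3+17\delta^2/600-o(1))h^2$. For large $h$ this exceeds $(1+\delta^2/700)\cdot3h^2$. By (1), this contradicts the guarantee for budget $m$. ◀

**Proof of necessity in Theorem 5.** Optimal clusterings are locally optimal, so Theorem 6 (proved next), with $m$ large, rules out $b<2$.

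Let $c=b-1\ge1$, and take $\mathcal I_2$ with $g=h+m$. Here $\mathcal P$ is locally optimal and $\mathsf{Opt}_m\le h^2$. If $h\to\infty$ and $m/h\to\zeta$, then Lemma 9 gives
$$\mathsf{cost}_{\lceil bm\rceil}(\mathcal P)\ge\big((2-c\zeta)(1+\zeta)-o(1)\big)h^2 .$$
Taking $\zeta=0$ shows that $a\ge2$. For $c<2$, taking $\zeta=(2-c)/(2c)$ shows that
$$a\ge\frac{(2+c)^2}{4c}=\frac{(b+1)^2}{4(b-1)}.\qquad ◀$$

### 2.3 The Barrier at $2m$ Deletions

**Proof of Theorem 6.** Let $d\in\{0,1\}$ and $s=m+2d$. Take disjoint sets $X=\{x_1,\dots,x_m\}$, $K=\{u_i:i\in\mathbb Z_s\}$ and $S=\{w_i:i\in\mathbb Z_s\}$. Make $X\cup K$ and $S$ into $+$ cliques. Label all of $K\times S$ with $+$, except for the pairs $u_iw_i$ when $d=1$. Attach $s-d$ tails to each point of $X$.

Let $\mathcal P$ have the clusters $X\cup K$, $S$, and the tails. Its cost is $(s+m)(s-d)$. It is optimal, because the following $(s+m)(s-d)$ bad triangles are edge-disjoint:

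- the $ms$ triangles $\{x_j,u_i,w_{i+j}\}$;
- if $d=1$, the $s$ triangles $\{u_i,w_{i-1},w_i\}$;
- the $m(s-d)$ triangles of the tails.

Each point lies in at most $s-d$ pairs mis-classified by $\mathcal P$, so $\mathsf{cost}_r(\mathcal P)\ge(s+m-r)(s-d)$. Deleting $X$ and merging $K$ with $S$ shows that $\mathsf{Opt}_m\le ds$.

For $d=0$ we get $\mathsf{Opt}_m=0$ and $\mathsf{cost}_{2m-1}(\mathcal P)\ge m$. For $d=1$ we get $\mathsf{Opt}_m\le s$ and $\mathsf{cost}_{2m}(\mathcal P)\ge2(s-1)$, and we let $s$ grow. ◀

## 3 Robustness on Complete Graphs: Upper Bounds

### 3.1 Setup

Fix a clustering $\mathcal P=\{P_i\}$ of $V$ and a budget $m$. Fix also an optimal solution for this budget. It consists of a set $D$ with $|D|\le m$ and a clustering $\mathcal Q$ of $U=V\setminus D$. Put $U_i=P_i\setminus D$ and $X_i=P_i\cap D$.

We call the nonempty sets $U_i$ *rows*, and the clusters of $\mathcal Q$ *columns*. A *cell* is a nonempty intersection of a row and a column. Two points in different cells form a *row pair* if they share a row, and a *column pair* if they share a column.

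The set $H$ of row and column pairs is exactly the set of pairs in $U$ that $\mathcal P$ and $\mathcal Q$ treat differently. Since the instance is complete, exactly one of the two clusterings mis-classifies each such pair. Write $H=A\,\dot\cup\,B$, where $\mathcal P$ errs on $A$ and $\mathcal Q$ errs on $B$.

Put $\omega(e)=1$ for $e\in A$ and $\omega(e)=-1$ for $e\in B$. For disjoint sets $Y,Y'\subseteq U$, let $\omega(Y,Y')$ be the sum of $\omega$ over the $H$-pairs between them, and let $B(Y,Y')$ be the number of $B$-pairs between them.

We will delete points fractionally. The value $\sigma_u$ denotes the part of $u$ that survives.

▶ **Lemma 11.** *Let $a\ge1$ and $c,\eta\ge0$. Suppose that $\sigma\in[0,1]^U$ satisfies*
$$\sum_u(1-\sigma_u)\le cm\qquad\text{and}\qquad\Phi(\sigma):=\sum_{uv\in A}\sigma_u\sigma_v\le a(|B|+\eta).$$
*Then $\mathsf{cost}_{\lceil(1+c)m\rceil}(\mathcal P)\le a(\mathsf{Opt}_m+\eta)$.*

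**Proof.** If two coordinates are fractional, vary them while keeping their sum fixed. The function $\Phi$ is concave along this segment, so we can make one of them integral without increasing $\Phi$. When at most one fractional coordinate remains, round it down.

The set $R$ of zero coordinates has size at most $\lceil cm\rceil$, and at most $a(|B|+\eta)$ pairs of $A$ avoid $R$. Let $f$ be the number of pairs in $U$ mis-classified by both clusterings. Then $\mathsf{Opt}_m=f+|B|$, while $\mathsf{cost}(\mathcal P\setminus(D\cup R))\le f+a(|B|+\eta)$. ◀

### 3.2 Optimal Solutions are $(1,4)$-Robust

For $u\in U_i$, let $\lambda_u=|X_i|/|U_i|$ measure the contamination of its row. Note that $\sum_u\lambda_u\le m$. We compare $\mathcal P$ with clusterings that follow $\mathcal Q$ on some of the rows.

▶ **Lemma 12.** *Let $\eta=\mathsf{cost}(\mathcal P)-\mathsf{Opt}_0$. If $W$ is a union of rows, then*
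$$\sum_{uv\in H,\ u,v\in W}\big(\omega(uv)-\lambda_u-\lambda_v\big)\le\eta .$$

**Proof.** For $u\in W$, let $Q(u)$ be the part of the column of $u$ that lies in $W$. If $u\in U_i$, the number of $H$-pairs inside $W$ that contain $u$ is $d_u=|U_i\,\triangle\, Q(u)|$.

Dissolve the clusters $P_i$ whose rows lie in $W$, and cluster $W$ according to $\mathcal Q$. For each dissolved $P_i$, choose $u\in U_i$ with the smallest $d_u$. If $d_u<|U_i|$, add $X_i$ to the cluster $Q(u)$. Otherwise make $X_i$ a separate cluster.

The inequality $d_u<|U_i|$ says that $U_i$ contains a strict majority of $Q(u)$. So no two of the sets $X_i$ are merged. In either case, a point of $X_i$ changes its relation to at most $\min_{u\in U_i}d_u$ points. The number of changed pairs that involve $D$ is thus at most
$$\sum_{u\in W}\lambda_ud_u=\sum_{uv\in H,\ u,v\in W}(\lambda_u+\lambda_v).$$
Each of them raises the cost by at most $1$. The only other changed pairs are the $H$-pairs $e$ inside $W$, and each lowers the cost by $\omega(e)$. The total decrease is at most $\eta$. ◀

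**Proof of Theorem 4.** Let $c=3-\delta\ge2$ and $a=1+\delta^2/8$. Set $\sigma_u=\max(0,1-c\lambda_u)$, so that $\sum_u(1-\sigma_u)\le cm$. Call $u$ *active* if $\sigma_u>0$. Active points have $\lambda_u<1/2$.

Choose $\theta\in[0,1]$ uniformly, and apply Lemma 12 to the set $W$ of active points $u$ with $\theta\le1/(1+2\lambda_u)$. This set is a union of rows. Write each pair as $uv$ with $\lambda_u\ge\lambda_v$. Taking expectations gives
$$\sum_{uv\in H,\ u,v\text{ active}}\frac{\omega(uv)-\lambda_u-\lambda_v}{1+2\lambda_u}\le\eta. \tag{4}$$
A $B$-pair contributes at least $-1$ to this sum.

For an $A$-pair we use two estimates. Since $c(1-\lambda_u)\ge1$,
$$1-\lambda_u-\lambda_v\ge(1-\lambda_u)(1-c\lambda_v)=(1-\lambda_u)\sigma_v .$$
Since $\delta\lambda-4\lambda^2\le\delta^2/16$ for all $\lambda$,
$$(1+2\lambda_u)\sigma_u=1-\lambda_u+\delta\lambda_u-2c\lambda_u^2\le1-\lambda_u+\delta^2/16\le a(1-\lambda_u).$$
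So an $A$-pair contributes at least $\sigma_u\sigma_v/a$ to (4). Pairs with an inactive point contribute nothing to $\Phi$. Hence $\Phi(\sigma)\le a(|B|+\eta)$, and Lemma 11 applies. ◀

### 3.3 The Trade-off for Locally Optimal Solutions

Let $\mathcal P$ be locally optimal. Fix $c\in[1,2]$ and put $a=(2+c)^2/(4c)\ge2$. For a cell $C$ in row $U_i$, define
$$\mathsf{hold}(C)=|X_i|\,|C|-\omega(C,U_i\setminus C).$$
This is an upper bound on the increase in cost caused by separating $C$ from the rest of $P_i$.

Let $\mathcal S$ be a set of cells in one column, and let $Z$ be their union. These cells lie in distinct rows. Passing to $\mathcal P+Z$ separates each of them from the rest of its cluster and joins them to one another. Local optimality therefore gives
$$\sum_{\{C,C'\}\subseteq\mathcal S}\omega(C,C')\le\sum_{C\in\mathcal S}\mathsf{hold}(C), \tag{5}$$
where the left sum is over pairs of distinct cells. In particular, $\mathsf{hold}(C)\ge0$ for every cell.

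We construct survival values, constant on each cell, in two steps. In the first step each row spends its own budget. A row that is reduced to one cell passes its remaining budget to that cell's column, as a *spare* amount $s(C)$.

**Step 1 (rows).** Initially $\sigma(C)=1$ and $s(C)=0$ for all cells. In row $U_i$, start with $z=|X_i|$. While at least two cells remain and a smallest remaining cell $C$ has $|C|\le z$, discard $C$, set $\sigma(C)=0$, and subtract $|C|$ from $z$. There are two possible outcomes.

- (i) One cell $C$ remains. Set $s(C)=z$.
- (ii) At least two cells remain, and a smallest one, $T$, has $|T|>z$. Set $\sigma(T)=\max(0,\,1-cz/|T|)$.

**Step 2 (columns).** Call $\mu(C)=\sigma(C)|C|$ the *mass* of $C$. In each column, let $C_0$ be a cell of largest mass, and let $s$ be the sum of $s(C)$ over the column. Reduce the masses of the other cells by a total of $s$, keeping them nonnegative. If their total mass is at most $s$, reduce them all to zero. Let $\sigma'\le\sigma$ be the resulting survival values.

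The two steps are linked by the quantity
$$\rho(C)=\sigma(C)\,\mathsf{hold}(C)-s(C)|C| .$$
For a row or column $L$, let $B_L$ be the set of $B$-pairs inside $L$, and let $\Phi_L$ be the part of $\Phi$ that comes from pairs inside $L$.

**Proof of sufficiency in Theorem 5.** By monotonicity it suffices to treat $b=1+c\in[2,3]$. In row $U_i$, the mass removed in Step 1 plus the spare amount is at most $c|X_i|$. Hence $\sum_u(1-\sigma'_u)\le cm$.

Add the inequalities of Lemmas 13 and 14 below over all rows and columns. The terms $\rho(C)$ cancel. Since $\sigma'\le\sigma$ and $a\ge2$, we obtain $\Phi(\sigma')\le a|B|$. Lemma 11, with $\eta=0$, completes the proof. ◀

▶ **Lemma 13.** *Every cell has $\rho(C)\ge0$, and every row $L$ satisfies*
$$\Phi_L(\sigma)+\sum_{C\subseteq L}\rho(C)\le a|B_L| .$$

**Proof.** Discarded cells have $\sigma(C)=\rho(C)=0$. Let $Y$ be their union in the row $L=U_i$, and let $W=L\setminus Y$. The final value of $z$ is $|X_i|-|Y|$. For a remaining cell $C$ we have $\omega(C,Y)=|C||Y|-2B(C,Y)$, and so
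$$\mathsf{hold}(C)=z|C|+2B(C,Y)-\omega(C,W\setminus C). \tag{6}$$

In outcome (i), we have $\Phi_L(\sigma)=0$, and the remaining cell has $\rho(C)=2B(C,Y)$. Both claims follow.

In outcome (ii), we have $\rho(C)=\sigma(C)\mathsf{hold}(C)\ge0$. Put $M=W\setminus T$, $\zeta=z/|T|\in[0,1)$ and $\tau=\sigma(T)\le1-\zeta$. Substitute (6) into the left side of the claimed inequality.

The terms $2B(C,Y)$ contribute at most $2$ for each $B$-pair between $W$ and $Y$. Since $|T|\le|M|$, the terms $z|C|$ contribute
$$z(|M|+\tau|T|)\le(1+\tau)\zeta\,|T||M| .$$
We account for this by charging $(1+\tau)\zeta$ to each pair in $T\times M$. The total charge to each row pair inside $W$ is then as follows.

| Location of the pair | Pair in $A$ | Pair in $B$ |
|---|---|---|
| inside $M$ | $1-2$ | $2$ |
| in $T\times M$ | $\tau-(1+\tau)+(1+\tau)\zeta$ | $(1+\tau)(1+\zeta)$ |

Every $A$-pair has a nonpositive charge, because $(1+\tau)\zeta\le(2-\zeta)\zeta\le1$.

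It remains to check that $(1+\tau)(1+\zeta)\le a$. If $\tau=0$, this product is less than $2$. Otherwise, the AM–GM inequality gives
$$(1+\tau)(1+\zeta)=\frac{(2-c\zeta)(c+c\zeta)}{c}\le\frac{(2+c)^2}{4c}=a.\qquad ◀$$

▶ **Lemma 14.** *Every column $L$ satisfies*
$$\Phi_L(\sigma')\le2|B_L|+\sum_{C\subseteq L}\rho(C).$$

**Proof.** If Step 2 reduces all cells other than $C_0$ to zero, the left side vanishes. The right side is nonnegative by Lemma 13. So assume that Step 2 removes mass exactly $s$.

Apply (5) to a random set $\mathcal S$ that contains each cell $C\subseteq L$ independently with probability $\sigma(C)$. Since $\omega(C,C')=|C||C'|-2B(C,C')$, taking expectations gives
$$\sum_{\{C,C'\}}\mu(C)\mu(C')\le2|B_L|+\sum_{C\subseteq L}\sigma(C)\,\mathsf{hold}(C).$$
Step 2 lowers the left side by at least $s\,\mu(C_0)$, and the new value is an upper bound on $\Phi_L(\sigma')$. A cell with $s(C)>0$ has $|C|=\mu(C)\le\mu(C_0)$. Therefore $s\,\mu(C_0)\ge\sum_{C\subseteq L}s(C)|C|$, and the lemma follows. ◀

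## 4 Optimal Solutions may not be Structurally Robust

To prove Theorem 7, we start from an instance with two very different optimal clusterings, and let one outlier decide between them.

The *gain* of a set is the number of $+$ pairs in it minus the number of $-$ pairs in it. The cost of a clustering equals the total number of $+$ edges minus the total gain of its clusters.

▶ **Lemma 15.** *Let $t\ge3$. Label a pair of positions in the $t\times t$ grid $+$ exactly when they share a horizontal or vertical line. The only optimal clusterings are the partition into horizontal lines and the partition into vertical lines.*

**Proof.** We show that a set $S$ of $s\ge1$ positions has gain at most $s(t-1)/2$, with equality exactly for full lines. This suffices, because every horizontal line meets every vertical line.

If $s\le t$, the gain is at most $s(s-1)/2\le s(t-1)/2$. Equality requires $t$ pairwise collinear positions, and these form a line.

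If $s>t$, let $\alpha_i$ and $\beta_j$ count the positions of $S$ on the horizontal and vertical lines. Expanding
$$\sum_{i,j}\big(\mathbb 1_S(i,j)-\alpha_i/t-\beta_j/t+s/t^2\big)^2\ge0$$
gives $\sum_i\alpha_i^2+\sum_j\beta_j^2\le ts+s^2/t$. So the gain of $S$ is
$$\sum_i\alpha_i^2+\sum_j\beta_j^2-2s-\binom s2\ \le\ \frac{s(t-1)}2+s(s-t)\Big(\frac1t-\frac12\Big)\ <\ \frac{s(t-1)}2.\qquad ◀$$

**Proof of Theorem 7.** Fix $t\ge3$ and let $h$ be large in terms of $t$. Replace each grid position by a block that is a $+$ clique, with labels between blocks inherited from the grid. All blocks have size $h$, except for two of size $h+1$. These two lie on a common vertical line and outside the first horizontal line.

Add a point $v$ with $+$ edges to all points of the first horizontal line. Attach $\ell=2t(h+1)+2$ tails to $v$.

First ignore the tails, and consider the grid with or without $v$. An optimal clustering keeps every block whole. Otherwise, the random-representative rounding of Lemma 10 would strictly lower its cost in expectation.

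For a clustering that keeps blocks whole, the gain from pairs inside blocks is fixed. The remaining gain is $h^2$ times the gain of the corresponding clustering of positions, up to an error of $O_t(h)$. By Lemma 15, an optimal clustering is therefore horizontal or vertical on the grid.

Without $v$, the vertical clustering has gain exactly $1$ more than the horizontal one, because it joins the two larger blocks. The point $v$ can add gain $th>1$ to the horizontal clustering, but it can add no positive gain to the vertical one. So the optimum is vertical without $v$ and horizontal with $v$. The tails add exactly $\ell$ to the optimal cost. Hence every optimal clustering of the full instance is horizontal on the grid.

Now let $m=1$, and let $k$ be the optimal cost of the grid alone. Deleting $v$ leaves optimal cost $k$. Deleting any other point leaves at least $\ell-1$ tails intact. It also lowers the optimal cost of the grid by at most $2t(h+1)$, since a deleted grid point can be restored as a singleton at that price. The remaining cost is then at least $k+1$. So every optimal solution deletes $v$ and is vertical on the grid.

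A set $W$ on which the two clusterings agree meets at most one block of each horizontal line. Thus $|W|\le t(h+1)+2\ell=O(th)$, whereas $n\ge t^2h$. Taking $t$ large proves the theorem. ◀

## A Failure of Robustness on General Graphs

**Proof of Theorem 8.** Take a point $z$ and $2b$ disjoint $-$ edges $u_iw_i$. Join each $u_i$ and each $w_i$ to $z$ by $2a+1$ paths of two $+$ edges, each path with its own middle point. There are no other edges, and there are $O(ab)$ points.

Using a single cluster shows that $\mathsf{Opt}_0\le2b$. After deleting $z$, the components of the $+$ edges form a clustering of cost zero, so $\mathsf{Opt}_1=0$.

Suppose that $\mathcal C$ is $(a,b)$-robust. Then $\mathsf{cost}_b(\mathcal C)=0$, so $\mathcal C$ mis-classifies at most $b$ of the disjoint $-$ edges. It therefore separates $u_i$ from $w_i$ for at least $b$ indices $i$. For each such $i$, one of $u_i,w_i$ is separated from $z$, which cuts an edge on each of its $2a+1$ paths. Hence $\mathsf{cost}(\mathcal C)\ge b(2a+1)>a\cdot\mathsf{Opt}_0$, a contradiction. ◀
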